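# A short proof of the exact local Dvoretzky–Kiefer–Wolfowitz formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be the uniform distribution function on $[0,1]$, and $U_n$ the empirical distribution function of $n$ independent uniform points. Maillard (2021) computed the exact probability that $U_n-U$, or $U-U_n$, exceeds $\epsilon$ somewhere on a given interval $[\alpha,\beta]$. We give a short, self-contained proof of both formulas, for all values of the parameters. We write the law of total probability for a first crossing twice, with $\ell$ points and with $\ell-1$ points, and subtract. The unknown terms cancel, except the one to be computed, and what remains is the stated formula. The proof uses no iterated integral, induction, Abel identity, martingale or ballot theorem.

## 1 Introduction

A continuous cumulative distribution function (CDF) $F$ maps a sample drawn from it to a uniform sample on $[0,1]$. Confidence bands for $F$ therefore come down to comparing $U(u)=u$ with its empirical version $U_n$. Smirnov (1944) and Birnbaum and Tingey (1951) found the exact law of the largest one-sided deviation over $[0,1]$. That law is the starting point of the exponential bound of Dvoretzky, Kiefer and Wolfowitz (1956), whose sharp form is

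$$\mathbb P\Big(\sup_{u\in[0,1]}U_n(u)-U(u)>\epsilon\Big)\le e^{-2n\epsilon^2}.$$

This form is due to Massart (1990), under a mild restriction on $\epsilon$ that Reeve (2024) removed.

**Local deviations.** To estimate a risk measure such as the conditional value at risk, one needs a band only over a range $[\alpha,\beta]$ of quantile levels. With this motivation, Maillard (2021) obtained exact formulas for both one-sided deviations on any such range. His proof writes each probability as an iterated integral, applies a multi-point Taylor formula, and evaluates the resulting integrals with the help of an identity of Smirnov. One of the two tails needs a further limiting argument.

Exact laws for related statistics have a long history; see Csörgő (1965), Niederhausen (1981) and Shorack and Wellner (1986, Chapter 9). The shortest earlier method we know for such laws is that of Takács (1964, 1967). It splits the event according to the place of crossing and evaluates each piece with a ballot theorem.

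**Outline and contribution.** We show that the splitting alone is enough: used for two consecutive sample sizes, it evaluates its own pieces. The formulas are Maillard's and the splitting is classical, so the contribution is this cancellation and the proof it gives. Section 2 states three lemmas and the two theorems. Section 3 checks an example by hand. Section 4 compares the argument with the ballot method and credits related ideas. The complete proof is in Appendix A and relies on no cited result.

## 2 Local CDF concentration

Fix $n\ge1$, $\epsilon>0$ and $0\le\alpha\le\beta\le1$. Empty sums are zero, and $0^0=1$. The quantities to be computed are

$$\delta_{[\alpha,\beta]}(n,\epsilon)=\mathbb P\Big(\sup_{u\in[\alpha,\beta]}U_n(u)-u>\epsilon\Big),\qquad 
\tilde\delta_{[\alpha,\beta]}(n,\epsilon)=\mathbb P\Big(\sup_{u\in[\alpha,\beta]}u-U_n(u)>\epsilon\Big).$$

We work with the second and obtain the first by symmetry. Put

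$$n_\alpha=n(\alpha-\epsilon),\qquad L=\lceil n(\beta-\epsilon)\rceil,\qquad c_k=\max\Big\{\alpha,\ \epsilon+\frac kn\Big\}\quad(k\ge0).$$

Thus $c_k=\alpha$ for $k\le n_\alpha$, and $c_k=\epsilon+k/n$ otherwise. Also $L\le n$. An integer $k\ge0$ satisfies $k<L$ exactly when $\epsilon+k/n<\beta$, and then $c_k\le\beta\le1$.

For a sample of any size $r\ge0$, let $N(u)$ be the number of its points in $[0,u]$. Define its *crossing index*

$$T=\min\{k\ge0:\ N(c_k)\le k\}.$$

Since $N(c_r)\le r$, we always have $T\le r$. Let $\mathbb P_r$ be the law of $r$ independent uniform points on $[0,1]$, and define the *weights*

$$v_k=\mathbb P_k(T=k).$$

The thresholds $c_k$ stay the same when the sample size $r$ changes.

**Lemma 1 (Crossing event).** *For every sample of size $n$, we have $\sup_{u\in[\alpha,\beta]}\big(u-U_n(u)\big)>\epsilon$ if and only if $T<L$.*

**Lemma 2 (First crossing).** *For $0\le k\le r$ and $c_k\le x\le1$,*

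$$\mathbb P_r\big(T=k,\ N(x)=r\big)=\binom rk\,v_k\,(x-c_k)^{r-k}.$$

Taking $r=n$ and $x=1$, the two lemmas give

$$\tilde\delta_{[\alpha,\beta]}(n,\epsilon)=\sum_{\ell=0}^{L-1}\binom n\ell(1-c_\ell)^{n-\ell}\,v_\ell. \tag{1}$$

Summing Lemma 2 over all possible values of $T$ gives

$$x^r=\sum_{k=0}^r\binom rk\,v_k\,(x-c_k)^{r-k}\qquad(c_r\le x\le1). \tag{2}$$

**Lemma 3 (Explicit weights).** *Let $0\le\ell<L$. If $\ell=0$ or $\ell\le n_\alpha+1$, then $v_\ell=\alpha^\ell$. Otherwise,*

$$v_\ell=\epsilon\Big(\frac\ell n+\epsilon\Big)^{\ell-1}+\sum_{0\le j\le n_\alpha}\frac{n_\alpha-j}{n}\binom\ell j\Big(\frac{\ell-n_\alpha}{n}\Big)^{\ell-j-1}\alpha^j. \tag{3}$$

**Sketch of proof of Lemma 3.** Take $x=c_\ell$ in (2). From the identity for $r=\ell$, subtract $\ell/n$ times the identity for $r=\ell-1$. Each $v_k$ with $k<\ell$ then carries the factor $\epsilon+k/n-c_k$. This factor is zero unless $c_k=\alpha$, and in that case $v_k$ is just $\alpha^k$. The surviving terms are exactly those of (3). Appendix A writes this out.

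**Explicit local CDF concentration.** Inserting the weights in (1) gives the two main theorems of Maillard (2021). We also include the boundary cases $n_\beta=0$ and $n_\alpha=0$, which his statements leave out.

**Theorem 4 (Left deviations).** *Let $L'=\lceil n(1-\alpha-\epsilon)\rceil$, $n_\beta=n(1-\beta-\epsilon)$ and $m=\min\{\lfloor n_\beta\rfloor+1,\,L'-1\}$. If $n_\beta\ge0$, then*

$$\begin{aligned}
\delta_{[\alpha,\beta]}(n,\epsilon)={}&\sum_{\ell=0}^{m}\binom n\ell\Big(\min\Big\{1-\frac\ell n-\epsilon,\ \beta\Big\}\Big)^{n-\ell}(1-\beta)^\ell\\
&+\sum_{\ell=m+1}^{L'-1}\binom n\ell\Big(1-\frac\ell n-\epsilon\Big)^{n-\ell}\bigg[\epsilon\Big(\frac\ell n+\epsilon\Big)^{\ell-1}+\sum_{j=0}^{m-1}\frac{n_\beta-j}{n}\binom\ell j\Big(\frac{\ell-n_\beta}{n}\Big)^{\ell-j-1}(1-\beta)^j\bigg].
\end{aligned}$$

*If $n_\beta<0$, then*

$$\delta_{[\alpha,\beta]}(n,\epsilon)=\sum_{\ell=0}^{L'-1}\binom n\ell\Big(1-\frac\ell n-\epsilon\Big)^{n-\ell}\epsilon\Big(\frac\ell n+\epsilon\Big)^{\ell-1}.$$

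**Theorem 5 (Right deviations).** *Let $\tilde m=\min\{\lfloor n_\alpha\rfloor+1,\,L-1\}$. If $n_\alpha\ge0$, then*

$$\begin{aligned}
\tilde\delta_{[\alpha,\beta]}(n,\epsilon)={}&\sum_{\ell=0}^{\tilde m}\binom n\ell\Big(\min\Big\{1-\frac\ell n-\epsilon,\ 1-\alpha\Big\}\Big)^{n-\ell}\alpha^\ell\\
&+\sum_{\ell=\tilde m+1}^{L-1}\binom n\ell\Big(1-\frac\ell n-\epsilon\Big)^{n-\ell}\bigg[\epsilon\Big(\frac\ell n+\epsilon\Big)^{\ell-1}+\sum_{j=0}^{\tilde m-1}\frac{n_\alpha-j}{n}\binom\ell j\Big(\frac{\ell-n_\alpha}{n}\Big)^{\ell-j-1}\alpha^j\bigg].
\end{aligned}$$

*If $n_\alpha<0$, then*

$$\tilde\delta_{[\alpha,\beta]}(n,\epsilon)=\sum_{\ell=0}^{L-1}\binom n\ell\Big(1-\frac\ell n-\epsilon\Big)^{n-\ell}\epsilon\Big(\frac\ell n+\epsilon\Big)^{\ell-1}.$$

**Remark 6 (The whole interval).** For $[\alpha,\beta]=[0,1]$ we have $n_\alpha=n_\beta=-n\epsilon<0$ and $L=L'=\lceil n(1-\epsilon)\rceil$. Both theorems then become the Smirnov–Birnbaum–Tingey formula, which is thus reproved along the way.

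## 3 Numerical illustration of the formula

Take $n=4$, $\epsilon=0.1$ and $[\alpha,\beta]=[0.4,0.9]$. Then $n_\alpha=1.2$, $L=4$ and $(c_0,c_1,c_2,c_3)=(0.4,\,0.4,\,0.6,\,0.85)$. Lemma 3 gives $v_0=1$, $v_1=0.4$, $v_2=0.16$ and

$$v_3=0.1\cdot0.85^2+0.3\cdot0.45^2+0.05\cdot3\cdot0.45\cdot0.4=0.16.$$

By (1),

$$\tilde\delta_{[0.4,0.9]}(4,0.1)=0.1296+0.3456+0.1536+0.096=0.7248.$$

As a check, the complementary event is $\{N(0.4)\ge2,\ N(0.6)\ge3,\ N(0.85)=4\}$. Splitting it according to $N(0.4)=4,3,2$ gives the probability

$$0.4^4+4\cdot0.4^3\cdot0.45+6\cdot0.4^2\,(0.45^2-0.25^2)=0.2752=1-0.7248.$$

## 4 Relation to the ballot theorem and other methods

**The ballot method.** Applied to this problem, Takács's method also begins with (1). For $n_\alpha\ge0$, it then takes three steps to reach (3).

1. Prove the ballot theorem in the form due to Daniels (1945): for $0\le p\le1$, the order statistics of $r\ge1$ uniform points satisfy $\mathbb P(X_{(i)}\ge ip/r\text{ for all }i)=1-p$. This needs its own argument, for instance by cyclic shifts, induction or optional stopping. Pitman and Stanley (2002, Section 2) give references.
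2. Condition on $N(\alpha)=j$, reverse and rescale the interval $(\alpha,c_\ell]$, and apply that theorem to get
$$v_\ell=\sum_{n_\alpha<j\le\ell}\binom\ell j\alpha^j(c_\ell-\alpha)^{\ell-j}\,\frac{j-n_\alpha}{\ell-n_\alpha}.$$
3. Pass to the complementary range of $j$, using the mean of the binomial law.

The proof of Lemma 3 replaces all three steps by one subtraction. Its only input is Lemma 2, the same count that gives (1).

The subtraction also proves the ballot theorem. Lemma 2 holds for any nonnegative, nondecreasing thresholds. Using $\ell s$ in place of the multiplier $\ell/n$, for any real $s$, gives

$$v_\ell=(c_\ell-\ell s)\,c_\ell^{\ell-1}+\sum_{k=0}^{\ell-1}\binom\ell k v_k\,(c_\ell-c_k)^{\ell-k-1}\big(c_k-c_\ell+(\ell-k)s\big)$$

whenever $\ell\ge1$ and $c_\ell\le1$. For $s=p/\ell$ and $c_k=1-p+ks$, the sum vanishes and $v_\ell=1-p$. After the reflection $u\mapsto1-u$, this is Daniels's formula.

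**Related ideas.** Identity (2) is the classical linear recurrence for Abel–Gontcharoff polynomials; see Denuit, Lefèvre and Picard (2003) and Kung and Yan (2003). At $x=1$ it is known as Bolshev's recursion (Shorack and Wellner, 1986, Section 9.3).

Comparing two first-passage decompositions is the idea behind the reflection principle. The closest use we know in this setting is that of Ford (2008, Lemma 3.1). He subtracts two such decompositions for a random walk attached to the order statistics, and estimates a remainder that does not vanish. Goulden and Serrano (2003) give an exact analogue of reflection for lattice paths and a line of integer slope. For diffusions, Buonocore, Nobile and Ricciardi (1987) combine first-passage equations to obtain a kernel that vanishes for Brownian motion and a straight boundary. We are not aware of an earlier derivation of the local formulas by the cancellation used here.

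## Appendix A. Proofs of the main results

**Proof of Lemma 1.** Suppose that $u-U_n(u)>\epsilon$ for some $u\in[\alpha,\beta]$, and put $k=N(u)$. Then $\epsilon+k/n<u\le\beta$, so $k<L$ and $c_k\le u$. Hence $N(c_k)\le k$, and $T\le k<L$.

Conversely, suppose that $T=k<L$, so that $N(c_k)\le k$. If $\alpha>\epsilon+k/n$, then $u=\alpha=c_k$ satisfies $u-U_n(u)>\epsilon$. Otherwise $c_k=\epsilon+k/n\in[\alpha,\beta)$. Any $u$ slightly larger than $c_k$ then works, because $N$ is a right-continuous step function. ∎

**Proof of Lemma 2.** If $T=k$, then $N(c_k)=k$. This is clear for $k=0$, and for $k\ge1$ it follows from $k-1<N(c_{k-1})\le N(c_k)\le k$.

Points to the right of $c_k$ have no effect on whether $T=k$. So the event occurs exactly when some $k$ of the points, taken as a sample by themselves, have crossing index $k$, and the other $r-k$ lie in $(c_k,x]$. The chosen points are then precisely those in $[0,c_k]$, so the $\binom rk$ choices give disjoint events. By independence, each has probability $v_k(x-c_k)^{r-k}$. ∎

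**Proof of Lemma 3.** Clearly $v_0=1$. If $1\le\ell\le n_\alpha+1$, then $c_0=\dots=c_{\ell-1}=\alpha$. A sample of size $\ell$ then has $T=\ell$ exactly when all its points lie in $[0,\alpha]$, so $v_\ell=\alpha^\ell$.

In the remaining case, put $x=c_\ell=\epsilon+\ell/n\le1$. Identity (2), for $r=\ell$ and for $r=\ell-1$, reads

$$x^\ell=v_\ell+\sum_{k=0}^{\ell-1}\binom\ell k v_k(x-c_k)^{\ell-k},\qquad 
x^{\ell-1}=\sum_{k=0}^{\ell-1}\binom{\ell-1}k v_k(x-c_k)^{\ell-k-1}.$$

Subtract $\ell/n$ times the second equation from the first. Since $\ell\binom{\ell-1}k=(\ell-k)\binom\ell k$ and $x-(\ell-k)/n=\epsilon+k/n$, we get

$$\epsilon\,x^{\ell-1}=v_\ell+\sum_{k=0}^{\ell-1}\binom\ell k v_k\,(x-c_k)^{\ell-k-1}\Big(\epsilon+\frac kn-c_k\Big).$$

For $k>n_\alpha$, the last factor is zero. For $k\le n_\alpha$, it equals $-(n_\alpha-k)/n$, while $v_k=\alpha^k$ and $x-c_k=(\ell-n_\alpha)/n$. This is (3). ∎

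**Proof of Theorem 5.** Insert Lemma 3 in (1), noting that $1-c_\ell=\min\{1-\ell/n-\epsilon,\,1-\alpha\}$.

If $n_\alpha\ge0$, the indices $\ell\le\tilde m$ give the first sum. If any index remains, then $\tilde m-1=\lfloor n_\alpha\rfloor$, and (3) gives the second sum.

If $n_\alpha<0$, then $c_\ell=\epsilon+\ell/n$ and the sum in (3) is empty. Hence $v_\ell=\epsilon(\ell/n+\epsilon)^{\ell-1}$, which also holds for $\ell=0$. ∎

**Proof of Theorem 4.** Replace each sample point $X_i$ by $1-X_i$. The new sample is again uniform, and its empirical CDF $U_n'$ satisfies

$$(1-u)-U_n'(1-u)=U_n(u-)-u.$$

We have $U_n(u-)\le U_n(u)$, with equality at $u=\beta$ almost surely. For $u<\beta$, the value $U_n(u)-u$ is the limit of $U_n(w-)-w$ as $w\downarrow u$. So $U_n(u-)-u$ and $U_n(u)-u$ almost surely have the same supremum on $[\alpha,\beta]$. Therefore

$$\delta_{[\alpha,\beta]}(n,\epsilon)=\tilde\delta_{[1-\beta,\,1-\alpha]}(n,\epsilon).$$

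Now apply Theorem 5 on $[1-\beta,1-\alpha]$, where $n_\alpha$, $L$ and $\tilde m$ become $n_\beta$, $L'$ and $m$. ∎
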